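\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ro}{\mathcal{R}_0}

\title{Heterogeneous Cost of Infection:\\ Distancing Fatigue and Epidemic Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a behavioral SIR model with distancing fatigue in which individuals differ only in their cost of infection. With myopic individuals, an initially growing epidemic is guaranteed to have a single peak if and only if the range of infection costs spans a factor of at most $\Ro/(\Ro-1)$, where $\Ro$ is the basic reproduction number. For every $\Ro>1$, suitably dispersed costs and slow recovery from fatigue produce any number of waves, each arbitrarily many times higher than the last. This holds in every equilibrium, both for myopic individuals and for far-sighted ones who anticipate their own fatigue. Finally, we characterize the prevalence curves that can arise on a bounded horizon in the limit of high transmissibility. With myopic individuals, they are the feasible curves whose growth rate never exceeds that of the cost of uninterrupted isolation. With far-sighted individuals, every feasible curve can arise.
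\end{abstract}

\section{Introduction}

A long epidemic asks people to keep their distance for months, and they grow tired of it. When COVID-19 returned in the autumn of 2020, this fatigue was among the first explanations offered (Rypdal, Bianchi, and Rypdal, 2020). The explanation is not obviously coherent, because tired people still respond to risk: a rise in infections sends them back home.

Carnehl, Fukuda, and Kos (2022), henceforth CFK, examine the question in an SIR model in which past distancing makes current distancing more costly. With identical myopic individuals, they prove that an initially growing epidemic peaks once, however strong the fatigue. They therefore trace second waves to abrupt events, such as the end of a lockdown.

Individuals, however, face very different stakes. The fatality rate of COVID-19 varied with age by several orders of magnitude (Levin et al., 2020). They may also foresee that they will tire. This paper keeps the epidemic, the preferences and the law of fatigue of CFK, lets the cost of infection vary across individuals, and asks which epidemics fatigue can produce.

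We first find the exact boundary of the single-peak theorem. Let individuals be myopic, with infection costs in $[\underline\eta,\overline\eta]$. If
\[
\overline\eta/\underline\eta\le \Ro/(\Ro-1),
\]
then every initially growing epidemic is single-peaked. If the inequality fails, any number of peaks occurs for some distribution on that interval and some values of the remaining parameters (Proposition \ref{p:threshold}). The critical ratio is the reciprocal of the herd-immunity share. At the calibration of CFK, $\Ro=3.1$ and the ratio is about $1.48$.

The later waves can dominate the first. For every $\Ro>1$, we construct populations with widely dispersed infection costs and slow recovery from fatigue in which each wave is arbitrarily many times higher than the preceding one (Proposition \ref{p:waves}). No policy changes and immunity is permanent. The result covers every equilibrium with far-sighted individuals who internalize their own fatigue, a case that CFK leave aside.

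Myopia and foresight nevertheless have different implications. With myopic individuals, a rebound from a trough is at most linear in time (Proposition \ref{p:speed}). In the limit of high transmissibility, we identify all prevalence curves on a bounded horizon that some distribution of infection costs generates (Proposition \ref{p:curves}). Under myopia, one monotonicity condition is necessary and sufficient. Under foresight, nothing is required beyond the accounting identities of the SIR model.

\textbf{Related Literature.} The closest paper is CFK. We take from it the model and the idea of comparing fatigue with the depletion of susceptibles at a stationary point of prevalence. The law of fatigue is axiomatized by Baucells and Zhao (2019). Single-peakedness under myopic distancing without fatigue is studied by Dasaratha (2020) and Carnehl, Fukuda, and Kos (2023). Reluga (2010) and Schnyder et al.\ (2025) study forward-looking distancing without fatigue.

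Several papers obtain waves from postulated rules of behavior. In Fujii, Nakata, and Ojima (2022), a less cautious group reaches herd immunity among its own members, after which cautious individuals lower their guard. The same sequence underlies Proposition \ref{p:waves}, where it results from optimal choices. Rypdal, Bianchi, and Rypdal (2020) let the response to infections weaken over time. Tkachenko et al.\ (2021) let individual activity fluctuate, and Maresca Urioste, Romero, and Vazquez (2026) let individuals leave confinement at a constant rate. To our knowledge, neither the threshold nor the characterization of equilibrium curves has appeared before.

\section{Model}

The population has mass one. At time $0$, a share $I_0\in(0,1)$ is infected and the remaining share $S_0=1-I_0$ is susceptible. The transmission rate is $\beta$ and the recovery rate is $\gamma\in(0,\beta)$. We write
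\[
\Ro=\beta/\gamma,\qquad \sigma=1/\Ro,\qquad h(t)=\beta I(t),
\]
where $I$ is prevalence. Each initially susceptible individual has a cost of infection $\eta$. Its distribution $G$ is supported in an interval $[\underline\eta,\overline\eta]\subset(0,\infty)$. We call $\overline\eta/\underline\eta$ the \emph{spread}.

A \emph{plan} is a measurable path of distancing $d(t)\in[0,1]$, followed as long as the individual is susceptible. Exposure is $\eps=1-d$, and an individual \emph{isolates} when $d=1$. Her flow cost of distancing is $cd^2/2$. The coefficient $c$ and her probability $q$ of being susceptible satisfy
\begin{equation}\label{e:ind}
\dot c=kd-r(c-c_0),\quad c(0)=c_0,\qquad\qquad \dot q=-h\eps q,\quad q(0)=1.
\end{equation}
The constants $c_0,k,r>0$ are common to all individuals. Fatigue accumulates at rate $k$ and wears off at rate $r$. Uninterrupted isolation leads to the highest possible coefficient,
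\[
\overline c(t)=c_0+\frac kr\,(1-e^{-rt}).
\]

Let $\nu$ be the joint distribution of $\eta$ and plans. For an individual variable $x$, let $\langle x\rangle=S_0\int xq\,d\nu$ be its total over those still susceptible. Then $S=\langle1\rangle$, and the growth rate of prevalence is, almost everywhere,
\begin{equation}\label{e:g}
g:=\dot I/I=\beta\langle\eps\rangle-\gamma .
\end{equation}
Equivalently, cumulative new infections $N=S_0-S$ satisfy
\begin{equation}\label{e:account}
I(t)=I_0+N(t)-\gamma\int_0^tI(s)\,ds .
\end{equation}
In particular, $I(t)\ge I_0e^{-\gamma t}$ and $\int_0^\infty h\le\Ro$. Since $I$ is Lipschitz and integrable, $I(t)\to0$.

\subsection{Myopic and Far-sighted Individuals}

A \emph{myopic} individual minimizes $cd^2/2+\eta h\eps$ at each date, taking $c$ as given. She chooses
\begin{equation}\label{e:myopic}
d=\min\{1,\eta h/c\}.
\end{equation}
A \emph{far-sighted} individual with discount rate $\rho>0$ minimizes $\int_0^\infty e^{-\rho t}q\,(cd^2/2+\eta h\eps)\,dt$ subject to \eqref{e:ind}, taking the path $h$ as given. After integration by parts, this amounts to maximizing
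\begin{equation}\label{e:U}
U=\int_0^\infty e^{-\rho t}q(t)\Big(\rho\eta-\frac{c(t)d(t)^2}{2}\Big)dt .
\end{equation}
This is the problem in Appendix D of CFK, with $\rho\eta=\pi_S-\rho V_I$ in their notation. The difference is that the individual now accounts for the effect of her plan on $c$.

\subsection{Equilibrium and Behavior}

\begin{defi}
A \emph{myopic} (\emph{far-sighted}) \emph{equilibrium} is a path $I$ and a distribution $\nu$ with marginal $G$ such that \eqref{e:ind} and \eqref{e:account} hold, and $\nu$-almost every plan satisfies \eqref{e:myopic} (maximizes \eqref{e:U}).
\end{defi}

Far-sighted individuals with the same $\eta$ may follow different plans. We allow for this because \eqref{e:U} need not be concave.

\begin{prop}\label{p:exist}
There is a unique myopic equilibrium. For every $\rho>0$, there is a far-sighted equilibrium.
\end{prop}

Two bounds on behavior are common to all these equilibria.

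\begin{lmm}\label{l:bounds}
Fix $\rho>0$. In any myopic or far-sighted equilibrium, almost every plan satisfies at almost every date
\[
cd\le\eta h,\qquad\text{and}\qquad d=1\ \text{ if }\ e^{-\Ro}\eta h>c+\frac{k}{2\rho}.
\]
\end{lmm}

Prevalence is \emph{single-peaked} if, for some $t_1$, $\dot I>0$ before $t_1$ and $\dot I<0$ after $t_1$. It has \emph{at least $n$ waves} if there are dates $s_0<t_1<s_1<\dots<t_n<s_n$ with $I(t_j)>\max\{I(s_{j-1}),I(s_j)\}$ for each $j$. Proofs are in the Appendix.

\section{Myopic Individuals and Second Waves}

Throughout this section, individuals are myopic.

\subsection{A Sharp Condition for Single-Peaked Epidemics}

Let $\alpha=\dot c/c$ be the growth rate of an individual's distancing cost, and let $f=\eta\alpha/c$. As long as nobody isolates, $d=\eta h/c$, so $hf=d\alpha$ and $\dot\eps=d(\alpha-g)$. Differentiating \eqref{e:g} gives
\begin{equation}\label{e:gdot}
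\dot g=\beta h\,\langle f-\eps^2\rangle-\beta g\,\langle d\rangle .
\end{equation}
The term $f$ measures the exposure added by fatigue, and $\eps^2$ the exposure removed by infection. With identical individuals, the comparison between the two is the one in Proposition 2 of CFK.

Heterogeneity brings two new forces. Infection removes the most exposed individuals first, which shifts weight toward those whose fatigue matters most. In addition, individuals who isolate accumulate fatigue without affecting the epidemic until they come out. The first lemma shows that a small spread shuts down the second force. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\begin{lmm}\label{l:interior}
Suppose $\overline\eta/\underline\eta\le\Ro/(\Ro-1)$ and $\dot I(0)>0$. At every date, the average exposure $\langle\eps\rangle/S$ exceeds $\sigma$. Moreover, for all $\eta\in[\underline\eta,\overline\eta]$, we have $d<1$ and
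\begin{equation}\label{e:slope}
-\frac r4\le\frac{\partial\alpha}{\partial\log\eta}\le\alpha_++\frac r4 .
\end{equation}
\end{lmm}

The second lemma shows that selection is then too weak to restart the epidemic. Define
\[
\Phi=\langle f_+-\eps^2\rangle .
\]

\begin{lmm}\label{l:cross}
Under the assumptions of Lemma \ref{l:interior}, if $g\le0$ and $\Phi=0$ at some date, then both one-sided derivatives of $\Phi$ are negative at that date.
\end{lmm}

At the first peak, $\Phi\le0$. By Lemma \ref{l:cross}, $\Phi$ is negative thereafter, and \eqref{e:gdot} keeps prevalence falling. The bound on the spread cannot be relaxed.

\begin{prop}\label{p:threshold}
Fix $\beta>\gamma$ and an interval $[\underline\eta,\overline\eta]$, and let individuals be myopic.
\begin{enumerate}
\item Suppose $\overline\eta/\underline\eta\le\Ro/(\Ro-1)$. For every $G$ on the interval and all $c_0,k,r,I_0$ with $\dot I(0)>0$, prevalence is single-peaked.
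\item Suppose $\overline\eta/\underline\eta>\Ro/(\Ro-1)$. For every $n\ge2$ and $r>0$, there are $c_0,k,I_0$ and a distribution $G$ on the interval with at most $n$ atoms such that $\dot I(0)>0$ and prevalence has at least $n$ waves.
\end{enumerate}
\end{prop}

To see where the threshold comes from, consider a peak that occurs while almost everyone is still susceptible. Average distancing is then close to $1-1/\Ro$. An individual whose infection cost is more than $\Ro/(\Ro-1)$ times that of the majority can be isolating at this point. If she comes out just after the peak, her fatigue enters \eqref{e:gdot} at once, while her exposure, and hence her contribution to depletion, starts from zero.

The waves constructed for part 2 are small. Section \ref{s:large} constructs waves that are large relative to the troughs between them.

\subsection{The Speed of a Second Wave}

A weaker restriction on prevalence survives for every distribution of infection costs.

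\begin{prop}\label{p:speed}
Let individuals be myopic, let $G$ be arbitrary, and allow $k\ge0$. Suppose that $0\le a\le t_0$, that $\dot I(t_0)\le0$, and that $I\ge I(t_0)$ on $[a,t_0]$. Then
\begin{equation}\label{e:speed}
\frac{I(t)}{I(t_0)}\le\frac{\overline c(t-a)}{\overline c(t_0-a)}\qquad\text{for all }t\ge t_0 .
\end{equation}
\end{prop}

Three remarks are in order. First, if $k=0$, prevalence never rises once it has stopped growing. Thus heterogeneity without fatigue produces no second wave, just as fatigue without heterogeneity does not.

Second, $\overline c$ is concave and positive, so for $a<t_0$ the right-hand side is at most $(t-a)/(t_0-a)$. If prevalence has been above its trough for a hundred days, it needs at least a hundred more to reach twice the trough.

Third, taking $a=t_0$ shows that no rebound exceeds the factor $1+k/(rc_0)$. This factor is $1.2$ at the baseline values $(c_0,k,r)=(2,0.02,0.05)$ of CFK.

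\section{Large Waves with Myopic or Far-sighted Individuals}\label{s:large}

When fatigue is persistent, later waves can dwarf earlier ones at any reproduction number above one.

\begin{prop}\label{p:waves}
Fix $\beta>\gamma$, $c_0,k,\rho>0$, an integer $n\ge2$ and a number $M>1$. There are $I_0$, $r>0$ and a distribution $G$ with $n+1$ atoms with the following property. In the myopic equilibrium and in every far-sighted equilibrium, prevalence increases at the outset, and there are dates $0=s_0<t_1<s_1<\dots<t_n<s_n$ such that
\[
I(t_j)\ge M\max_{0\le t\le s_{j-1}}I(t)\qquad\text{and}\qquad I(t_j)\ge M\,I(s_j),\qquad j=1,\dots,n .
\]
Moreover, $\rho\eta>\overline c(\infty)/2$ for every individual.
\end{prop}

The last sentence says that everyone prefers permanent isolation to infection, as CFK assume in their far-sighted model.

In the construction, groups come out in the order of their infection costs. While one group is out, its growing fatigue pushes prevalence up, and all more cautious groups isolate. When the groups that are out reach herd immunity among themselves, prevalence collapses until the next group finds it safe enough to emerge. That group is much larger, so its wave is higher.

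The statement concerns ratios: the constructed epidemics are long and their prevalence is low. They also have a small $r$, which Proposition \ref{p:speed} shows to be necessary under myopia when $M$ is large.

\section{Attainable Epidemic Curves}

We now describe all the shapes that fatigue can produce when the disease is highly transmissible. Fix $\gamma,c_0,k,r,I_0$ and a horizon $T<\infty$.

\begin{defi}
A continuous curve $J$ on $[0,T]$ with $J(0)=I_0$ is \emph{feasible} if
\[
N_J(t):=J(t)-I_0+\gamma\int_0^tJ(s)\,ds
\]
is non-decreasing and $N_J(T)\le S_0$. A feasible curve is \emph{attainable} if, for every $\delta>0$ and all sufficiently large $\beta$, there is a distribution $G$ such that every equilibrium satisfies $|I-J|\le\delta$ on $[0,T]$.
\end{defi}

Feasibility says only that new infections are non-negative and do not exceed the susceptible population. By \eqref{e:account}, every prevalence path is feasible, whatever the behavior behind it.

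\begin{prop}\label{p:curves}
Let $J$ be feasible.
\begin{enumerate}
\item With myopic individuals, $J$ is attainable if and only if $J/\overline c$ is non-increasing.
\item With far-sighted individuals and any $\rho>0$, $J$ is attainable, using a distribution $G$ that depends on neither $\delta$ nor $\beta$. If $N_J=0$ on $[0,T_0]$, the spread can be taken to be at most $\overline c(\infty)/\overline c(T_0)$.
\end{enumerate}
\end{prop}

When $\beta$ is large, an individual who stops isolating is soon infected, so the curve is determined by the dates at which people give up. A myopic individual gives up when $\eta h$ falls below $\overline c$. A rise in $I/\overline c$ would therefore keep all remaining susceptibles at home, and so cannot take place.

A far-sighted individual instead compares the flow value of staying healthy, $\rho\eta$, with the flow cost of isolating, $\overline c/2$. She gives up when the second overtakes the first, whatever prevalence is at that date. The distribution of $\eta$ then translates directly into a timetable of infections.

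Part 2 thus relies on individuals who prefer infection to permanent isolation, unlike Proposition \ref{p:waves}. It does not rely on large differences between them. Since $\overline c(\infty)/\overline c(T_0)\to1$, any timetable of infections can be approximated with a spread arbitrarily close to one, provided it is postponed long enough and $\beta$ is large enough.

Foresight therefore changes the predictions of the model. At the baseline fatigue parameters of CFK, a myopic rebound cannot exceed twenty percent for any $\beta$ and $G$. With far-sighted individuals, the same fatigue parameters permit rebounds of any relative size for suitable $G$ and large $\beta$.

\section{Conclusion}

Distancing fatigue can cause a second wave without any change in policy. Among myopic individuals, the single-peak theorem extends to a spread of infection costs of $\Ro/(\Ro-1)$ and no further. What holds for every spread is a limit on the speed of a rebound. With far-sighted individuals and a sufficiently transmissible disease, that limit disappears as well.

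Two questions remain open. We do not determine whether identical far-sighted individuals who internalize their fatigue always produce a single peak. Nor do we find the far-sighted counterpart of the threshold at a fixed $\Ro$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baucells, M., and L. Zhao (2019): ``It Is Time to Get Some Rest,'' \emph{Management Science}, 65, 1717--1734.
\item Carnehl, C., S. Fukuda, and N. Kos (2022): ``Time-varying Cost of Distancing: Distancing Fatigue and Lockdowns,'' arXiv:2206.03847.
\item Carnehl, C., S. Fukuda, and N. Kos (2023): ``Epidemics with Behavior,'' \emph{Journal of Economic Theory}, 207, 105590.
\item Dasaratha, K. (2020): ``Virus Dynamics with Behavioral Responses,'' arXiv:2004.14533.
\item Fujii, D., T. Nakata, and T. Ojima (2022): ``Heterogeneous Risk Attitudes and Waves of Infection,'' CARF Working Paper F-546, University of Tokyo.
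\item Glicksberg, I. L. (1952): ``A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points,'' \emph{Proceedings of the American Mathematical Society}, 3, 170--174.
\item Levin, A. T., et al.\ (2020): ``Assessing the Age Specificity of Infection Fatality Rates for COVID-19,'' \emph{European Journal of Epidemiology}, 35, 1123--1138.
\item Maresca Urioste, F., H. Romero, and F. Vazquez (2026): ``Voluntary Social Confinement in Disease Spreading: Multiple Waves and Optimal Timing of Non-pharmaceutical Interventions,'' arXiv:2612.06343.
\item Mas-Colell, A. (1984): ``On a Theorem of Schmeidler,'' \emph{Journal of Mathematical Economics}, 13, 201--206.
\item Reluga, T. C. (2010): ``Game Theory of Social Distancing in Response to an Epidemic,'' \emph{PLoS Computational Biology}, 6, e1000793.
\item Rypdal, K., F. M. Bianchi, and M. Rypdal (2020): ``Intervention Fatigue Is the Primary Cause of Strong Secondary Waves in the COVID-19 Pandemic,'' arXiv:2011.12053.
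\item Schnyder, S. K., J. J. Molina, R. Yamamoto, and M. S. Turner (2025): ``Understanding Nash Epidemics,'' \emph{Proceedings of the National Academy of Sciences}, 122.
\item Tkachenko, A. V., et al.\ (2021): ``Stochastic Social Behavior Coupled to COVID-19 Dynamics Leads to Waves, Plateaus, and an Endemic State,'' \emph{eLife}, 10, e68341.
\end{list}

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Proposition \ref{p:exist}]
Under \eqref{e:myopic}, equations \eqref{e:ind} and \eqref{e:g} form a locally Lipschitz differential equation for $I$ and the continuous functions $\eta\mapsto(c,q)$. Solutions stay in the region $0\le I,q\le1$, $c_0\le c\le\overline c(\infty)$. Hence there is a unique global solution, and $g$ is continuous.

For far-sighted individuals we use the distributional approach of Mas-Colell (1984). Give the set of plans the weak topology of $L^2(e^{-\rho t}dt)$, in which it is compact and metrizable. Let $\mathcal N$ be the compact convex set of distributions $\nu$ with marginal $G$. Let $\mathcal H$ be the set of $\beta^2$-Lipschitz paths $h$ with values in $[0,\beta]$. It is convex, and compact under locally uniform convergence.

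The paths $c$ and $q$ depend continuously on $(d,h)$, locally uniformly in time. Weighted $L^2$ norms are weakly lower semicontinuous, so $U$ is upper semicontinuous in $d$. It is also continuous in $(\eta,h)$, uniformly in $d$. Thus $U^*(\eta,h)=\max_dU$ is continuous, and $U^*-U$ is non-negative, bounded and lower semicontinuous. Consequently
\[
B(h)=\Big\{\nu\in\mathcal N:\int(U^*-U)\,d\nu=0\Big\}
\]
has convex values and a closed graph. Its values are non-empty by measurable selection.

Given $(\nu,h)$, compute $N$ from \eqref{e:ind}, solve \eqref{e:account} for $I$, and put $\mathcal T(\nu,h)=\beta I$. Then $0\le I\le1$ and $|\dot I|\le\beta$, so $\mathcal T$ maps continuously into $\mathcal H$. A correspondence with a closed graph and non-empty convex values, from a non-empty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). A fixed point of $(\nu,h)\mapsto B(h)\times\{\mathcal T(\nu,h)\}$ is an equilibrium.
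\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:bounds}]
For myopic individuals, both claims follow from \eqref{e:myopic}. For an optimal far-sighted plan, define
\[
L(t)=\int_t^\infty e^{-\rho(s-t)}\frac{q(s)}{q(t)}\Big(\rho\eta-\frac{c(s)d(s)^2}2\Big)ds,\qquad
\mu(t)=\int_t^\infty e^{-(\rho+r)(s-t)}\frac{q(s)}{q(t)}\frac{d(s)^2}2\,ds .
\]
The derivative of $U$ in a bounded direction $v$ is $\int_0^\infty e^{-\rho t}q\,(hL-cd-k\mu)\,v\,dt$. Optimality therefore gives $d=\min\{1,(hL-k\mu)_+/c\}$ almost everywhere.

Clearly $0\le\mu\le1/(2\rho)$ and $L\le\eta$. The individual can switch to $d=0$ at date $t$, after which she escapes infection with probability at least $e^{-\Ro}$. Hence $L\ge e^{-\Ro}\eta$. The claims follow.
\end{proof}

\noindent\textbf{Notation for the next three proofs.} Let $\E x=\langle x\rangle/S$, and put
\[
m=\E\eps,\qquad D=\E d=1-m,\qquad V=\E\eps^2-m^2,\qquad \kappa=kd/c,\qquad \phi=1-c_0/c .
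\]
Then $\alpha=\kappa-r\phi$ and $0\le\phi<1$. Note that $\frac{d}{dt}\langle x\rangle=\langle\dot x-h\eps x\rangle$. While $d=\eta h/c$, we have $\dot\kappa=\kappa(g-2\alpha)$ and $\dot\phi=(1-\phi)\alpha$. It follows that
\begin{equation}\label{e:laws}
\dot\alpha=\kappa(g-2\alpha)-r(1-\phi)\alpha,\qquad
\dot f=\frac{\eta\kappa}{c}\,g-f\big(3\alpha+r(1+\phi)\big).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{l:interior}]
\emph{Step 1: Ordering.} By comparison for the scalar equation of $c$, the coefficient $c$ is non-decreasing in $\eta$. So $d/\eta=\min\{1/\eta,h/c\}$ is non-increasing in $\eta$. Since
\begin{equation}\label{e:conv}
c(t)-c_0=k\int_0^te^{-r(t-s)}d(s)\,ds,
\end{equation}
$(c-c_0)/\eta$ and $c/\eta$ are non-increasing too, and $d$ is non-decreasing. The spread is at most $1/(1-\sigma)$. Writing $\underline d$ and $\overline d$ for the distancing of the extreme types, we obtain
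\begin{equation}\label{e:range}
(1-\sigma)\overline d\le\underline d\le d\le\overline d,\qquad\text{and hence}\qquad \overline d-\underline d\le\sigma .
\end{equation}
If $m>\sigma$, then $\underline d\le D<1-\sigma$, and so $\overline d<1$.

\emph{Step 2: Average exposure.} By \eqref{e:g}, $m>\sigma$ if and only if $g>-\gamma(1-S)$. This holds at time $0$. Suppose it first fails at $t^*$, and put $b=\gamma(1-S(t^*))$. Then $b\ge\sigma h(t^*)$ and $g(t^*)=-b$. On $[0,t^*]$ we have $g\ge-b$ and $d=\eta h/c$.

By \eqref{e:laws}, $\dot\alpha>0$ whenever $\alpha<-b/2$. As $\alpha(0)>0$, it follows that $\alpha\ge-b/2$ on $[0,t^*]$. At $t^*$ we have $D=1-\sigma$, so \eqref{e:range} gives $\underline d\ge D\overline d$. From $\E[(\overline d-d)(d-\underline d)]\ge0$,
\[
V\le(\overline d-D)(D-\underline d)\le D(\overline d-D)(1-\overline d)\le D\sigma^2/4 .
\]
The left derivative of $m$ at $t^*$ is therefore
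\[
\E[d(\alpha-g)]-hV\ge hD\Big(\frac\sigma2-\frac{\sigma^2}4\Big)>0 .
\]
This contradicts $m>\sigma$ before $t^*$. Thus $m>\sigma$ and $d<1$ at all dates.

\emph{Step 3: The slope of $\alpha$.} Now $c$ is smooth in $\eta$. Let $\chi=\partial\log c/\partial\log\eta$. Since $(c-c_0)/\eta$ is non-increasing, $\chi\le\phi$.

The variable $y=c^2/\eta$ solves $\dot y=2kh-2r\phi y$. Here $\phi$ is non-decreasing and $y(0)$ is decreasing in $\eta$. So $y$ is non-increasing in $\eta$, that is, $\chi\le1/2$. The elasticity of $d$ in $\eta$ is then at least $1/2$ at every date, and \eqref{e:conv} yields $\chi\ge\phi/2$. Finally,
\[
\frac{\partial\alpha}{\partial\log\eta}=\kappa(1-2\chi)-r(1-\phi)\chi .
\]
This is at least $-r\phi(1-\phi)\ge-r/4$. It is at most $\kappa(1-\phi)=(\alpha+r\phi)(1-\phi)\le\alpha_++r/4$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:cross}]
Put $Q=\E\eps^2=m^2+V$. Since $\Phi=0$, also $\E f_+=Q$. As $g\le0$, \eqref{e:laws} shows that each one-sided derivative of $f_+$ is at most $-f_+(3\alpha_++r)$. This includes types with $f=0$, for which $\dot f\le0$. Moreover,
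\[
\frac{d}{dt}\eps^2=2\eps d(\alpha-g)\ge2h\eps f_+-2\eps d\alpha_- .
\]
By dominated convergence, each one-sided derivative $\dot\Phi$ exists and satisfies
\begin{equation}\label{e:Phidot}
\frac{\dot\Phi}S\le h\,\E\eps^3+2\,\E[\eps d\alpha_-]-3\,\E\big[f_+(\alpha_++h\eps)\big]-rQ .
\end{equation}
We bound the three expectations, using $\sigma<m$ throughout.

First, \eqref{e:range} gives $\eps\le m+\sigma\le2m$. Hence $\E\eps^3\le2mQ$.

Second, some type has $\alpha>0$, because $\E f_+>0$. By \eqref{e:slope}, $|\partial\alpha/\partial\log\eta|\le r/4$ wherever $\alpha\le0$. So every type has
\[
\alpha_-\le\frac r4\log\frac1{1-\sigma}\le\frac r4\,\frac{\sigma}{1-\sigma}\le\frac r4\,\frac mD .
\]
Since $\E[\eps d]=mD-V\le mD$, we obtain $2\,\E[\eps d\alpha_-]\le rm^2/2$.

Third, let $\tilde\E x=\E[dx]/D$, and let $\overline\alpha=\tilde\E\alpha_+=hQ/D$. By Jensen's inequality,
\[
\E[f_+\alpha_+]=\frac Dh\,\tilde\E\alpha_+^2\ge\overline\alpha\,Q .
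\]
Let $\Gamma$ be the covariance of $d$ and $\alpha_+$ under $\tilde\E$. Then
\[
h\,\E[f_+\eps]=D\,\tilde\E[\alpha_+\eps]=\overline\alpha(mD-V)-D\Gamma .
\]
By \eqref{e:slope}, $(\alpha_++r/4)/\eta$ is non-increasing in $\eta$. For two types $\eta<\eta'$, this and \eqref{e:range} give
\[
\alpha_+'-\alpha_+\le\sigma(\alpha'_++r/4),\qquad 0\le d'-d\le\sigma .
\]
Drawing the two types independently under $\tilde\E$,
\[
\Gamma=\tilde\E\big[\mathbf 1_{\{\eta<\eta'\}}(d'-d)(\alpha'_+-\alpha_+)\big]\le\sigma^2\Big(\overline\alpha+\frac r8\Big).
\]
Adding the two contributions,
\[
\E\big[f_+(\alpha_++h\eps)\big]\ge\overline\alpha mD+\overline\alpha(m^2-D\sigma^2)-\frac{rD\sigma^2}8\ge hmQ-\frac{rm^2}8 .
\]

Substituting the three bounds and $Q\ge m^2$ into \eqref{e:Phidot} gives $\dot\Phi/S\le-hmQ-rm^2/8<0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:threshold}]
\emph{Part 1.} Since $I\to0$, the growth rate $g$ has a first zero $t_1$. On $[0,t_1]$, the first equation in \eqref{e:laws} is linear in $\alpha$ with the non-negative forcing term $\kappa g$. So $\alpha>0$ there for all types, and \eqref{e:gdot} gives $\beta h\Phi=\dot g\le0$ at $t_1$. By continuity if $\Phi(t_1)<0$, and by Lemma \ref{l:cross} otherwise, $\Phi<0$ immediately after $t_1$.

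Equation \eqref{e:gdot} implies $\dot g+\beta\langle d\rangle g\le\beta h\Phi$. If $\Phi$ had a first zero $t_2>t_1$, this would give $g(t_2)<0$. By Lemma \ref{l:cross}, the left derivative of $\Phi$ at $t_2$ would be negative, which is impossible. Hence $\Phi<0$ and $g<0$ on $(t_1,\infty)$.

\emph{Part 2.} Choose $I_0$ so small that $d_*:=1-\sigma/S_0>\underline\eta/\overline\eta$. Put
\[
h_0=\beta I_0,\qquad c_*=\underline\eta h_0/d_*,\qquad k_*=c_*h_0(1-d_*)^2/d_*^2 .
\]
If everyone has type $\underline\eta$ and $(c_0,k)=(c_*,k_*)$, then $d=d_*$, $g=0$ and $f=\eps^2$ at time $0$. Using these initial values, define the positive constants
\[
b=\tfrac12\beta h_0S_0\big[f(3\alpha+r)+2\eps d\alpha\big],\qquad K=\beta S_0k_*/c_*,\qquad \ell=K/(2b).
\]

For small $w>0$, give $G$-mass $w$ to each of $n-1$ cautious groups, and the rest to $\underline\eta$. Hold cautious group $j$ in isolation until $u_j=(j-\frac12)\ell w$. From then on, let it follow \eqref{e:myopic} with $\eta_j:=\overline c(u_j)/h(u_j)$. Choose $c_0$ so that $g(0)=b\ell^2w^2/8$, and then $k$ so that $\dot g(0)=0$. As $w\to0$, we have $(c_0,k)\to(c_*,k_*)$.

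All limits below are as $w\to0$, uniformly on the window $[0,n\ell w]$. On this window, $h\to h_0$, $g\to0$, and $c\to c_*$ for every group. Hence $\eta_j\to\underline\eta/d_*\in(\underline\eta,\overline\eta)$. For a cautious group, $d\to1$ and $\alpha\to k_*/c_*>0$. So $\eta_jh/c$ is strictly decreasing on the window, and it equals one at $u_j$. The prescribed behavior therefore obeys \eqref{e:myopic}, and the path is the myopic equilibrium.

A group that does not isolate and has susceptible mass $\hat S$ contributes $\beta\hat S[h(f-\eps^2)-gd]$ to $\dot g$. A group that isolates contributes nothing. The contribution of cautious group $j$ after $u_j$ is $w(K+o(1))$. The contribution of the main group is zero at time $0$ and tends to zero on the window, so $\dot g\to0$. By \eqref{e:laws}, the time derivative of the main group's contribution then tends to $-2b$. Integrating,
\[
\frac{g(w\tau)}{w^2}\to\frac{b\ell^2}8-b\tau^2+K\sum_{j=1}^{n-1}\big(\tau-(j-\tfrac12)\ell\big)_+ .
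\]
For $j=0,\dots,n-1$ and $|\tau-j\ell|\le\ell/2$, the limit equals $b\ell^2/8-b(\tau-j\ell)^2$. It is positive at $\tau=j\ell$ and negative at $\tau=(j+\frac12)\ell$. Thus, for small $w$, prevalence has at least $n$ waves.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:speed}]
Fix a type. Write $d^*=d(t_0)$, $c^*=c(t_0)$ and $Y=(1-e^{-r(t_0-a)})/r$. We first show that
\begin{equation}\label{e:stock}
c^*\ge c_0+kd^*Y .
\end{equation}
If $kd^*\le r(c^*-c_0)$, this follows from $rY\le1$. Otherwise, at any date in $[a,t_0]$ with $c\le c^*$, we have $d\ge d^*$ and $\dot c>0$. So $c$ cannot reach $c^*$ from above. Hence $c\le c^*$ and $d\ge d^*$ throughout $[a,t_0]$, and \eqref{e:stock} follows from \eqref{e:conv}.

For $\delta>0$ and $t\ge t_0$, let $\omega(t)=e^{\delta(t-t_0)}\,\overline c(t-a)/\overline c(t_0-a)$. Then $\dot\omega>0$ and
\begin{equation}\label{e:super}
c^*(\dot\omega+r\omega)>\frac{(c_0+kd^*Y)(k+rc_0)}{c_0+kY}
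=kd^*+rc_0+\frac{c_0k(1-d^*)(1-rY)}{c_0+kY}\ge kd^*+rc_0 .
\end{equation}
Since $g(t_0)\le0$, we have $h<h(t_0)\omega$ immediately after $t_0$. Suppose equality first recurs at $t^*$, so that $g(t^*)\ge\dot\omega(t^*)/\omega(t^*)>0$.

At any date in $[t_0,t^*]$ with $c=c^*\omega$, we have $d\le d^*$, and \eqref{e:super} gives $\dot c<c^*\dot\omega$. Thus $c\le c^*\omega$ on this interval, and $d(t^*)\ge d^*$. This holds for every type, and $q$ is non-increasing. Therefore $g(t^*)\le g(t_0)\le0$, a contradiction. Letting $\delta\to0$ proves \eqref{e:speed}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:waves}]
We first take $A$ large, and then $\theta$ large given $A$. The constants $C,C_1,C_2$ depend only on $\beta,\gamma,c_0,k,\rho,n$, and $C$ may change from line to line.

Let $I_0=\theta^{-3}$. Group $0$ has population mass $\sigma$ and infection cost $\eta_0=\theta^{3/2}$. For $j=1,\dots,n$, group $j$ has infection cost $\eta_j=\theta^2A^{2j}$, and groups $1,\dots,j$ have combined mass $w_j=(S_0-\sigma)A^{6(j-n)}$. Put
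\[
T_j=\sqrt{w_j\eta_j},\qquad P_j=\sqrt{w_j/\eta_j},\qquad r=\frac1{A^2T_n},\qquad H(t)=\int_0^th\le\Ro .
\]
Then $T_{j+1}=A^4T_j$ and $P_{j+1}=A^2P_j$. For fixed $A$, the numbers $T_j$ and $1/r$ are of order $\theta$, and $P_j$ is of order $1/\theta$. In particular, $\rho\eta_0>\overline c(\infty)/2$ for large $\theta$.

Fix any equilibrium. By Lemma \ref{l:bounds}, $d=O(1/\theta)$ near time $0$, so prevalence increases at the outset. Until the last step, we consider only dates $t\le1/r$.

\emph{Step 1: Behavior.} Let $X(t)=\int_0^td$. By \eqref{e:conv}, $c\ge kX/e$. Integrating $cd\le\eta h$ gives
\begin{equation}\label{e:X}
X(t)\le C\sqrt{\eta H(t)} .
\end{equation}
Also $c\le c_0+kt$. By Lemma \ref{l:bounds}, for a suitable $C_1$ and each $j\ge1$, groups $j,\dots,n$ isolate at almost every date at which
\[
h(t)>\xi_j(t):=C_1(1+t)/\eta_j .
\]

\emph{Step 2: A lower bound.} We claim that, for $j=1,\dots,n$ and $t\ge T_1$,
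\begin{equation}\label{e:lower}
H(t)\ge C^{-1}\min\{w_j,\ t^2/\eta_j\}.
\end{equation}
Every individual has $q\eps\ge q-d\ge1-H-d$. Sum this over groups $0,\dots,j$, integrate \eqref{e:g}, and use \eqref{e:X}:
\[
3\log\theta\ge\log\frac{I(t)}{I_0}\ge\beta\Big[(w_j-H(t))\,t-Cw_j\sqrt{\eta_jH(t)}-C\sqrt{\eta_0}\Big].
\]
Both $\log\theta$ and $\sqrt{\eta_0}=\theta^{3/4}$ are negligible relative to $w_jT_1$. So either $H(t)\ge w_j/2$ or $C\sqrt{\eta_jH(t)}\ge t/4$. This proves \eqref{e:lower}.

\emph{Step 3: An upper bound.} Let $s_0=0$, and $s_j=C_2AT_j$ for $j\ge1$, with $C_2$ chosen below. For large $A$, we have $s_{j-1}<T_j<s_j\le1/r$. We claim that
\begin{equation}\label{e:upper}
h(t)\le\xi_{j+1}(t)\qquad\text{for }t\ge s_j,\quad j=0,\dots,n-1 .
\end{equation}
When $h>\xi_1$, only group $0$ is exposed, so $g\le0$. As $h(0)<\xi_1(0)$ and $\xi_1$ is increasing, the case $j=0$ follows. In particular, $h=O(1/\theta)$ for fixed $A$. By \eqref{e:X}, a member of group $0$ then has $\int_0^thd=O(\theta^{-1/4})\le w_1$. Her survival probability satisfies $q\le e^{w_1-H}$.

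Now let $1\le j<n$. Note that $(s_j/2)^2/\eta_{j+1}=C_2^2w_j/4$ and $w_{j+1}=A^6w_j$. Apply \eqref{e:lower} with index $j+1$. For $C_2$ and $A$ large, it gives $H(s_j/2)\ge(1+4/\sigma)w_j$. For large $A$ we also have $4w_j/\sigma\le1$. After $s_j/2$, the susceptible mass in groups $0,\dots,j$ is therefore at most
\[
\sigma e^{-4w_j/\sigma}+w_j\le\sigma-w_j .
\]
So $g\le-\beta w_j$ almost everywhere on the set where $h>\xi_{j+1}$ and $t\ge s_j/2$. It follows that
\[
h(t)\le\max\big\{\xi_{j+1}(t),\ \beta e^{-\beta w_j(t-s_j/2)}\big\}\qquad\text{for }t\ge s_j/2 .
\]
For $t\ge s_j$, the second term is exponentially small in $\theta$, while the first is at least $C_1/\eta_n$. This proves \eqref{e:upper}.

\emph{Step 4: The waves.} By \eqref{e:upper}, $h\le\xi_j(s_j)\le CAP_j$ on $[s_{j-1},s_j]$. Since $P_{j-1}=P_j/A^2$ and $h(0)=\beta\theta^{-3}$, we get
\[
\max_{[0,s_{j-1}]}h\le CP_j/A\qquad\text{for all }j .
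\]
For $j<n$, \eqref{e:upper} also gives $h(s_j)\le\xi_{j+1}(s_j)\le CP_j/A$.

By \eqref{e:lower}, $H(T_j)\ge w_j/C$. So $h(t_j)\ge w_j/(CT_j)=P_j/C$ for some $t_j\le T_j$. For large $A$, this forces $t_j>s_{j-1}$ and yields all the required inequalities except the one involving $s_n$. Since $I\to0$, that one holds after $s_n$ is replaced by a later date.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:curves}]
Assign to each initially susceptible individual a date $\tau$. The population mass with $\tau\le t$ is $N_J(t)$ for $t\in[0,T]$, and all others have $\tau=T+1$. By \eqref{e:account},
\begin{equation}\label{e:diff}
I(t)-J(t)=N(t)-N_J(t)-\gamma\int_0^t(I-J).
\end{equation}

\emph{Part 1.} Write $z=I/\overline c$ and $z_J=J/\overline c$. Index types by $y=1/(\beta\eta)$, so that $d=\min\{1,(z/y)(\overline c/c)\}$. We use two facts.
\begin{enumerate}
\item[(a)] Type $y$ isolates whenever $z\ge y$.
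\item[(b)] Let $\delta\in(0,1)$ and $t\le T$. If $z\le(1-\delta)y$ on a subinterval of $[0,t]$ of length $\delta$, then $q(t)\le e^{-b\beta}$. Here $b>0$ depends on $\delta$ and the fixed parameters only.
\end{enumerate}
Fact (a) follows from $c\le\overline c$. For (b), suppose $\int_0^t\eps\le\delta c_0/(2k)$. Then $c\ge(1-\delta/2)\overline c$ on $[0,t]$, so $\eps\ge\delta/2$ on the subinterval. In all cases, therefore, $\int_0^t\eps\ge\min\{\delta c_0/(2k),\delta^2/2\}$. Since $h\ge\beta I_0e^{-\gamma T}$, (b) follows.

\emph{Necessity.} Let equilibria converge uniformly to $J$ as $\beta\to\infty$. Suppose $z_J(t_1)<z_J(t_2)$ for some $t_1<t_2$. Let $t'$ be the last date before $t_2$ at which $z_J$ equals the average of these two values, and fix $y_0\in(z_J(t_1),z_J(t'))$. For some small $\delta$ and all large $\beta$, we have $z\le(1-\delta)y_0$ on $[t_1,t_1+\delta]\subset[0,t']$, and $z\ge y_0$ on $[t',t_2]$.

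By (a), types $y\le y_0$ isolate on $[t',t_2]$. By (b), the susceptible mass of types $y>y_0$ at $t'$ tends to zero. So $N(t_2)-N(t')\to0$, and $J(t_2)\le J(t')$. This contradicts $z_J(t_2)>z_J(t')$.

\emph{Sufficiency.} We may assume that $z_J$ is strictly decreasing. Otherwise, approximate $J$ by the feasible curves $(1-\lambda)J+\lambda I_0e^{-\gamma t}$ with small $\lambda>0$. Give an individual with $\tau\le T$ the type $y=z_J(\tau)$. Give all others the type $y=I_0e^{-\gamma T}/\overline c(T)$, so that they isolate throughout $[0,T]$.

Let $\Psi(u)$ be the mass of individuals with $\tau\le T$ and $y>u$. This function is continuous and non-increasing, and $\Psi(z_J(t))=N_J(t)$. Let $\underline z(t)=\min_{s\le t}z(s)$. By (a), $N(t)\le\Psi(\underline z(t))$.

Next, $\log z$ falls at a rate of at most $\gamma+k/c_0$, and $z(0)\ge y$ for all types. Hence, for each $\delta'>0$, every type with $y\ge e^{\delta'}\underline z(t)$ satisfies the hypothesis of (b), with a $\delta$ that depends only on $\delta'$ and the fixed parameters. As $\Psi$ is uniformly continuous,
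\[
N(t)=\Psi(\underline z(t))+o(1)\qquad\text{uniformly on }[0,T]\text{ as }\beta\to\infty .
\]
Put $\Delta(t)=\gamma\int_0^t|I-J|$, and consider two cases.
\begin{itemize}
\item If $\underline z(t)\ge z_J(t)$, then $I(t)\ge J(t)$ and $N(t)\le N_J(t)$. By \eqref{e:diff}, $0\le I(t)-J(t)\le\Delta(t)$.
\item If $\underline z(t)<z_J(t)$, then $N(t)\ge N_J(t)-o(1)$, so $I(t)-J(t)\ge-\Delta(t)-o(1)$. Let $s\le t$ attain $\underline z(t)$. Then $N(t)-N(s)=o(1)$. Hence $I(t)\le I(s)+o(1)=\underline z(t)\overline c(s)+o(1)\le J(t)+o(1)$.
\end{itemize}
In both cases $|I-J|\le\Delta+o(1)$. Gronwall's inequality gives $I\to J$ uniformly.

\emph{Part 2.} Give an individual with date $\tau$ the infection cost $\eta=\overline c(\tau)/(2\rho)$. This distribution does not depend on $\beta$, and its spread satisfies the stated bound. Below, $C$ does not depend on $\beta$, the individual or the equilibrium.

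Let $T'=(\log\beta)/(\gamma+\rho)$, and take $\beta$ so large that $T'>T+1$. On $[0,T']$ we have $h\ge\underline h:=\beta I_0e^{-\gamma T'}$. Since $\int qh\eps\le1$ and $q$ is non-increasing, every plan satisfies, for $t\le T'$,
\[
\int_0^{T'}q\eps\le\frac1{\underline h},\qquad
q(t)\big(\overline c(t)-c(t)\big)\le k\,q(t)\int_0^t\eps\le\frac k{\underline h}.
\]
Moreover, $\overline c-cd^2\le(\overline c-c)+2\overline c(\infty)\eps$. Both $1/\underline h$ and $e^{-\rho T'}$ are of order $\zeta:=\beta^{-\rho/(\gamma+\rho)}$. So every plan has
\[
U\le\frac12\int_0^{T'}e^{-\rho t}q(t)\big(\overline c(\tau)-\overline c(t)\big)dt+C\zeta .
\]
Isolating until $\tau$ and choosing $d=0$ afterward yields at least $\frac12\int_0^\tau e^{-\rho t}(\overline c(\tau)-\overline c(t))\,dt$. Subtracting, every optimal plan satisfies
\[
\int_0^{T'}e^{-\rho t}\,\big|\overline c(\tau)-\overline c(t)\big|\,\big|q(t)-\mathbf 1_{\{t<\tau\}}\big|\,dt\le C\zeta .
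\]
The slope of $\overline c$ is bounded away from zero on $[0,T+1]$, and $q$ is monotone. Hence, for $\delta\in(0,1)$,
\[
\big|q(t)-\mathbf 1_{\{t<\tau\}}\big|\le C\zeta/\delta^2\qquad\text{whenever }t\le T\text{ and }|t-\tau|\ge\delta .
\]
Since $N_J$ is uniformly continuous, the mass of individuals with $|t-\tau|<\delta$ tends to zero with $\delta$, uniformly in $t\le T$. Therefore $N\to N_J$ uniformly on $[0,T]$ and across equilibria as $\beta\to\infty$. By \eqref{e:diff} and Gronwall's inequality, $I\to J$ in the same sense.
\end{proof}

\end{document}
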